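# Smaller Complexity Exponents for Non-Lipschitz and Nonconvex Minimization with Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Bian, Chen and Ye computed $\epsilon$ scaled first and second order stationary points of a smooth function plus a non-Lipschitz penalty in $O(\epsilon^{-2})$ and $O(\epsilon^{-3/2})$ iterations. They assumed bounded level sets and, respectively, a Lipschitz gradient or Hessian of the smooth term. We lower both exponents under the same assumptions. For box constraints and a nonzero concave penalty, $O(\epsilon^{-2+4/(s+2)})$ evaluations give a first order point. For the $\ell_p$ penalty on the nonnegative orthant, $O(\epsilon^{-3/2+9/(2k+6)})$ evaluations give a second order point if $k\ge1$, and $O(\log\log\epsilon^{-1})$ suffice if $k=0$, which covers every quadratic smooth term. The integers $s$ and $k$ are explicit functions of the penalty, the smoothness constants and a bound on the penalty over the initial level set. The dimension does not otherwise enter the bounds, but their constants can be exponential in $s$. For the $\ell_p$ penalty and large $s$ and $k$, we also prove that the optimal exponents for finding such points in the initial level set are $2-\Theta(1/s)$ and $3/2-\Theta(1/k)$, even for randomized algorithms.

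**Keywords** non-Lipschitz optimization · evaluation complexity · first order algorithm · second order algorithm · lower bound

**Mathematics Subject Classification** 90C30 · 90C26 · 90C60 · 65K05

## 1 Introduction

We study the worst-case complexity of

$$\min\ f(x)=H(x)+\lambda\sum_{i=1}^n\varphi(x_i^p)\quad\text{s.t.}\quad x\in\Omega=\{x:0\le x\le b\}\tag{1}$$

and of its special case

$$\min_{x\ge0}\ f(x)=H(x)+\lambda\sum_{i=1}^n x_i^p.\tag{2}$$

Here $\lambda>0$, $0<p<1$, $b_i\in(0,+\infty]$, and $H$ is continuously differentiable. The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous, concave, continuously differentiable on $(0,\infty)$, zero at $0$ and not identically zero. As in [1], $f$ is normalized to be nonnegative on $\Omega$.

The origin always satisfies the scaled stationarity conditions. We therefore require the output to lie in the level set of the starting point,
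$$\mathcal L=\{x\in\Omega:f(x)\le f(x^0)\}.$$
An *evaluation* returns $H$ and the derivatives used by the method at one point. The relevant earlier results fall into two groups.

**Smooth, nonconvex.** Ye [17] obtained an $O(\epsilon^{-1}\log\epsilon^{-1})$ bound for quadratic programs. For general functions, gradient descent and cubic regularization [10] need $O(\epsilon^{-2})$ and $O(\epsilon^{-3/2})$ evaluations. Both orders are optimal when the dimension may grow with $1/\epsilon$ [3].

On a cube of fixed dimension $n$, Vavasis [14] reached the exponent $2n/(n+2)$ by starting descent from the best point of a grid, and Bubeck and Mikulincer [2] improved on this. For $n\ge6$, the optimal randomized exponents on the cube are $2n/(n+4)$ with a Lipschitz gradient [11] and $3n/(2n+12)$ with a Lipschitz Hessian [13]. The deterministic exponents are larger [11,12]. These results concern first order points, and their gain disappears as $n$ grows.

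**Non-Lipschitz, nonconvex.** Ge, Jiang and Ye [7] proved an $O(\epsilon^{-1}\log\epsilon^{-1})$ bound for minimizing $\sum_i x_i^p$ over a polyhedron. Bian, Chen and Ye [1] proved the bound $O(\epsilon^{-2})$ for first order points of (1) and $O(\epsilon^{-3/2})$ for second order points of (2). They asked whether these bounds are sharp, and whether $O(\epsilon^{-1}\log\epsilon^{-1})$ is attainable, at least for quadratic $H$.

Haeser, Liu and Ye [8] extended the two orders to linear constraints and stronger optimality conditions. The smaller exponents in [4,5] require Lipschitz derivatives of order at least three. Newton steps restricted to a support are studied in [15,16]. We know of no earlier exponents below $2$ and $3/2$ that are independent of $n$ under the assumptions of [1].

Our bounds involve a number $P>0$ such that

$$\sum_i\varphi(x_i^p)\le P\quad\text{for all }x\in\mathcal L.\tag{3}$$

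Such a number exists whenever $\mathcal L$ is bounded. If $H\ge0$, as for the usual data fitting terms, any $P\ge f(x^0)/\lambda$ will do.

For (2), let $\beta>0$ bound $\|\nabla^2H\|$ on $\mathcal L$, and let $\gamma>0$ be a Lipschitz constant of $\nabla^2H$. In first order statements, $\beta$ is instead a Lipschitz constant of $\nabla H$. Put $c_p=p(1-p)(2-p)(3-p)/24$ and

$$\tau=\Big(\frac{\lambda p(1-p)}{\beta}\Big)^{\frac1{2-p}},\quad a=\Big(\tau^{p/3}\Big(\frac{3c_p\lambda}{\gamma}\Big)^{4/3}\Big)^{\frac1{4-p}},\quad s=\Big\lfloor\frac P{\tau^p}\Big\rfloor,\quad k=\Big\lfloor\frac P{\max\{\tau,a\}^p}\Big\rfloor.\tag{4}$$

Section 2 extends $s$ to (1). The integer $s$ bounds the support of the iterates. The integer $k\le s$ bounds the number of nearly flat directions at any iterate from which we cannot gain a fixed decrease. It can be much smaller than $s$. For $p=1/2$, $s$ grows like $P(\beta/\lambda)^{1/3}$, whereas
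$$k\le1.54\,P(\gamma/\lambda)^{4/21}(\beta/\lambda)^{1/63}.$$

| Task | Bound in [1] | Upper bound here | Lower bound here, for (2) |
|---|---|---|---|
| First order, (1) | $\epsilon^{-2}$ | $\epsilon^{-2+4/(s+2)}$ | $\epsilon^{-2+C_p/s}$ if $s\ge C_p$ |
| Second order, (2), $k\ge1$ | $\epsilon^{-3/2}$ | $\epsilon^{-3/2+9/(2k+6)}$ | $\epsilon^{-3/2+C_p/k}$ if $k\ge C_p$ |
| Second order, (2), $k=0$ | $\epsilon^{-3/2}$ | $\log\log\epsilon^{-1}$ | |

Table 1: Orders of evaluation complexity. The constant $C_p$ depends only on $p$.

Several ingredients come from earlier work. The threshold $\tau$ is from the lower bound theory of Chen, Xu and Ye [6]. Balancing a grid against descent is due to Vavasis [14]. For least squares, Hu, Li, Meng and Yang [9] showed that the reduced Hessian is positive definite at every local minimizer. Our Lemma 4, which rests on the sign of the fourth derivative of $t^p$, is a quantitative counterpart for general $H$. The lower bounds use the chain argument of [3] and nested hard instances, as do [11,13]. The main new step is to identify $k$ as the quantity that governs the exponent, from above in Lemma 4 and from below in Lemma 9.

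Sections 2 and 3 present the two algorithms, and Section 4 constructs worst-case examples. Norms are Euclidean or spectral unless marked, and $X=\operatorname{diag}(x)$. For an index set $S$, $\mathbb R^S$ is the space of vectors supported in $S$, and $\nabla_S$, $\nabla_S^2$ denote derivatives in that space. We write $\mathbb B_S(x,r)=\{x+d:d\in\mathbb R^S,\ \|d\|\le r\}$. Throughout, $\epsilon\in(0,1]$.

## 2 First Order Method

This section treats (1) under the assumptions of [1, Section 2].

**Assumption 2.1:** $\nabla H$ is $\beta$-Lipschitz on $\Omega$, where $\beta\ge\max\{1,1/b_1,\dots,1/b_n\}$.

**Assumption 2.2:** There is $R\ge1$ with $\|x\|_\infty\le R$ on $\mathcal L$.

### 2.1 First Order Condition and Rounding

The entries of $X\nabla f(x)$ with $x_i=0$ are read as zero.

**Definition 1** [1] A point $x\in\Omega$ is an $\epsilon$ scaled first order stationary point if

- $|[X\nabla f(x)]_i|\le\epsilon$ whenever $x_i<(1-\epsilon/2)b_i$;
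- $[\nabla f(x)]_i\le\epsilon$ for all other $i$.

The function $\varphi$ is nondecreasing, and $\varphi'$ is bounded away from zero near $0$. Hence we can fix $\tau\in(0,\min_i b_i]$ with

$$\lambda p(1-p)\varphi'(\tau^p)\tau^{p-2}\ge\beta,\tag{5}$$

and we put $s=\lfloor P/\varphi(\tau^p)\rfloor$. Since $b_i\ge1/\beta$, the choice can be made independently of $n$ and $b$. For (2) we take the values in (4).

The *rounding* $\hat x$ of $x\in\Omega$ changes only the entries with $0<x_i<\tau$. Such an entry becomes $0$ if $\partial_if(x)\ge0$, and $\tau$ otherwise. A point is *rounded* if it has no entry in $(0,\tau)$. By (3), a rounded point of $\mathcal L$ has at most $s$ nonzero entries.

**Lemma 1** *Under Assumption 2.1, $f(\hat x)\le f(x)$ for all $x\in\Omega$.*

*Proof* Let $\psi(t)=\lambda\varphi(t^p)$. For $0<t<t'\le\tau$, the concavity of $\varphi$ and (5) give
$$\psi'(t)-\psi'(t')\ge\lambda p\varphi'(\tau^p)\big(t^{p-1}-t'^{\,p-1}\big)\ge\beta(t'-t).$$
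So $\psi(t)+\beta t^2/2$ is concave on $[0,\tau]$. With $v=\hat x-x$,
$$f(\hat x)-f(x)\le\sum_{v_i\ne0}\Big(\partial_iH(x)v_i+\frac\beta2v_i^2+\psi(\hat x_i)-\psi(x_i)\Big)\le\sum_{v_i\ne0}\partial_if(x)v_i\le0.\qquad\square$$

### 2.2 First Order Algorithm

Put $Z=(\beta R^2/\epsilon)^{2/(s+2)}$ and $M=\max\{1,\lfloor Z\rfloor-1\}$.

> **First Order Algorithm**
>
> 1. Let $x^1$ be the rounding of $x^0$, and let $S$ be its support.
> 2. For $i\in S$, divide $[0,\min\{b_i,R\}]$ into $M$ equal parts. Let $x^2$ minimize $f$ over $x^1$ and the resulting grid in $\mathbb R^S$.
> 3. If $x^2=0$, return it. Otherwise fix its zero entries and run the first order interior point algorithm of [1] on the others until Definition 1 holds.

**Lemma 2** *Under Assumptions 2.1 and 2.2, $f(x^2)\le\min_{\Omega\cap\mathbb R^S}f+\beta sR^2/(8M^2)$.*

*Proof* By Lemma 1, $x^1\in\mathcal L$. Thus $|S|\le s$, and the minimum is attained at some $x^*\in\mathcal L$. As in [11], round each entry of $x^*$ randomly to an adjacent grid value, preserving its mean. The resulting grid point $z$ satisfies $\mathbb E\|z-x^*\|^2\le sR^2/(4M^2)$. Since $f-\frac\beta2\|\cdot\|^2$ is concave, Jensen's inequality gives $\mathbb Ef(z)\le f(x^*)+\frac\beta2\mathbb E\|z-x^*\|^2$. $\square$

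**Theorem 1** *Under Assumptions 2.1 and 2.2, the First Order Algorithm returns an $\epsilon$ scaled first order stationary point of (1) in $\mathcal L$ with at most $s$ nonzero entries. The number of evaluations is at most*
$$2^s+3+(36s+1)\,(\beta R^2/\epsilon)^{2-\frac4{s+2}}.$$

*Proof* Lemma 2 and the proof of Theorem 1 in [1] show the following under these assumptions: from a positive feasible starting point, each iterate of their method either satisfies Definition 1 or is followed by a decrease of $f$ of at least $\epsilon^2/(32\beta R^2)$.

This applies to the restricted problem in Step 3. The fixed zero entries satisfy Definition 1 automatically. By Lemma 2 and $M\ge Z/3$, Step 3 makes at most $4sZ^{s+2}/M^2\le36sZ^s$ steps. The grid has at most $(M+1)^s\le2^s+Z^s$ points. $\square$

## 3 Second Order Method

We turn to (2), under Assumption 2.2 and the remaining assumption of [1, Theorem 2].

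**Assumption 3.1:** $H$ is twice continuously differentiable, and $\nabla^2H$ is $\gamma$-Lipschitz on $\Omega$, where $\gamma>0$.

Assumption 2.1 is not needed. Since $\mathcal L$ is compact, we can fix $\beta>0$ with $\|\nabla^2H\|\le\beta$ on $\mathcal L$. In addition to (4), put

$$\delta=\lambda c_p\tau^p,\quad t_0=\Big(\frac{3\delta}\gamma\Big)^{1/3},\quad\sigma=\frac\delta{2t_0^2},\quad L=\gamma+\frac{16\beta}\tau,\quad\rho=\frac14\min\Big\{\tau,\frac\sigma L\Big\}.$$

Note that $t_0^4=\tau^pa^{4-p}$. Only two parameters depend on $\epsilon$:

$$\eta=\sqrt\epsilon\,\min\{\rho,\ (RL)^{-1/2},\ (2R^2L)^{-1}\},\qquad h=\frac\rho3\,\epsilon^{3/(2k+6)}.$$

In this section, constants in $O(\cdot)$ depend only on $p,\lambda,\beta,\gamma,P,R$ and $f(x^0)$.

### 3.1 Second Order Condition and Flat Directions

Rows and columns of $X\nabla^2f(x)X$ with $x_i=0$ are read as zero.

**Definition 2** [1] A point $x\ge0$ is an $\epsilon$ scaled second order stationary point of (2) if $\|X\nabla f(x)\|_\infty\le\epsilon$ and $X\nabla^2f(x)X\succeq-\sqrt\epsilon I$.

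Assumptions 2.2 and 3.1 are in force in Lemmas 3–6.

**Lemma 3** *If $x\in\mathcal L$, then $f(\hat x)\le f(x)$.*

*Proof* Suppose $\hat x\ne x$, and let $\phi(t)=f(x+t(\hat x-x))$. Then $\phi'(0)\le0$. For $t\in[0,1)$ the moving entries lie in $(0,\tau)$, where the second derivative of the penalty is less than $-\beta$. Hence $\phi''(t)<0$ whenever $\phi(t)\le f(x^0)$.

Let $t^*$ be the supremum of those $t<1$ for which $\phi'\le0$ on $[0,t]$. If $t^*<1$, then $\phi(t^*)\le\phi(0)$, so $\phi''(t^*)<0$. This contradicts the choice of $t^*$. Therefore $t^*=1$, and $\phi(1)\le\phi(0)$ by continuity. $\square$

Let $x\in\mathcal L$ be rounded and nonzero, with support $S$. Write $g=\nabla_Sf(x)$ and $B=\nabla_S^2f(x)$. Let $V\subseteq\mathbb R^S$ be the span of the eigenvectors of $B$ with eigenvalues at most $\sigma$. From $\lambda p(1-p)=\beta\tau^{2-p}$ we obtain

$$\|B\|\le2\beta,\qquad\nabla_S^2f\text{ is }L\text{-Lipschitz on }\mathbb B_S(x,\tau/2).\tag{6}$$

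**Lemma 4** *If $\dim V>k$, then two further evaluations give a point $y\in\Omega\cap\mathbb R^S$ with $f(y)\le f(x)-\delta/4$.*

*Proof* Since $k<\dim V\le s$, we have $a>\tau$ and $\dim V>P/a^p$. Let $\Pi$ be the orthogonal projector onto $V$. Then
$$\sum_{i\in S}\Pi_{ii}=\dim V>\sum_{i\in S}(x_i/a)^p.$$
Choose $i$ with $\Pi_{ii}>(x_i/a)^p$. Since $\Pi_{ii}\le1$, we have $x_i<a$. Let $v$ be the $i$th column of $\Pi$, normalized to unit length. Then $v^TBv\le\sigma$ and $v_i^2=\Pi_{ii}$. As $2p\le4-p$,
$$\sum_{j\in S}x_j^{p-4}v_j^4\ge x_i^{p-4}(x_i/a)^{2p}\ge a^{p-4}.$$

Define $t>0$ by $t^4\sum_{j\in S}x_j^{p-4}v_j^4=\tau^p$. Then $t\le t_0$. The numbers $u_j=tv_j/x_j$ satisfy $\sum_{j\in S}x_j^pu_j^4=\tau^p$. Since $x_j\ge\tau$, this gives $|u_j|\le1$, so both points $x\pm tv$ are feasible.

All binomial coefficients $\binom p{2m}$ with $m\ge1$ are negative, and $\binom p4=-c_p$. Therefore
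$$\tfrac12\big[(1+u)^p+(1-u)^p\big]\le1-\tfrac12p(1-p)u^2-c_pu^4\qquad(|u|\le1).$$
Combining this with the Taylor bound for $H$ yields
$$\frac{f(x+tv)+f(x-tv)}2-f(x)\le\frac{\sigma t^2}2+\frac{\gamma t^3}6-\lambda c_p\tau^p\le\frac\delta4+\frac\delta2-\delta.$$
Take the better of the two points. $\square$

When $\dim V\le k$, a grid in $V$ alone is enough to nearly minimize $f$ over a ball of fixed radius.

**Lemma 5** *Suppose $k\ge1$, $\dim V\le k$ and $\|g\|\le\sigma\rho/4$. Then $O(h^{-k})$ evaluations give a point $y\in\Omega\cap\mathbb R^S$ with*
$$f(y)\le f(x),\qquad f(y)\le\min_{\mathbb B_S(x,\rho/2)}f+9Lh^3.$$

*Proof* Let $W$ be the orthogonal complement of $V$ in $\mathbb R^S$. Let $B^\dagger$ act as $B^{-1}$ on $W$ and as zero on $V$, so that $\|B^\dagger\|\le1/\sigma$. For $z\in\mathbb R^S$ with $\|z\|\le\rho$, put
$$\Gamma(z)=B^\dagger\big(Bz-\nabla_Sf(x+z)\big)\in W.$$
By (6) and $L\rho\le\sigma/4$, the map $\Gamma$ is $\frac14$-Lipschitz. Also $\|\Gamma(0)\|\le\rho/4$, so $\|\Gamma(z)\|\le\rho/2$.

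Fix $u\in V$ with $\|u\|\le\rho/2$. The contraction $w\mapsto\Gamma(u+w)$ has a unique fixed point $w(u)$ in the ball $\{w\in W:\|w\|\le\rho/2\}$. The $W$-component of $\nabla_Sf(x+u+w(u))$ vanishes, and $w\mapsto f(x+u+w)$ is convex on this ball by (6). Hence $w(u)$ minimizes it there. The Lipschitz bound on $\Gamma$ also gives $\|w(u)-w(u')\|\le\|u-u'\|/3$.

In orthonormal coordinates on $V$, take the points of the cubic lattice of spacing $h/\sqrt k$ that have norm at most $\rho/2$. Rounding coordinates toward zero shows that each $u$ as above is within $h$ of one of them. They form a connected lattice graph. So a walk from $0$, with $O(h^{-k})$ steps of length at most $h$, visits them all.

Let $u_0,u_1,\dots$ be this walk, preceded by $m=\lceil\log_4(\rho/h)\rceil$ repetitions of $0$. Compute
$$w_0=0,\qquad w_j=\Gamma(u_j+w_{j-1}).$$
The errors $e_j=\|w_j-w(u_j)\|$ satisfy $e_m\le h$ and $e_j\le(e_{j-1}+h/3)/4$. Hence $e_j\le h$ for all $j\ge m$.

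For $j\ge m$, let $y_j$ minimize the quadratic Taylor model of $f$ at $z_j=x+u_j+w_j$ over $\mathbb B_S(z_j,3h)$. This ball lies in $\mathbb B_S(x,\tau/2)$, so (6) gives
$$f(y_j)\le\min_{\mathbb B_S(z_j,3h)}f+2\cdot\frac L6(3h)^3.$$

Now let $x+u+w\in\mathbb B_S(x,\rho/2)$, with $u\in V$ and $w\in W$. Its value is at least $f(x+u+w(u))$, and $x+u+w(u)$ is within $h+h/3+h<3h$ of some $z_j$ with $j\ge m$. The best of $x$ and the points $y_j$ therefore has the required properties. $\square$

### 3.2 Second Order Algorithm

> **Second Order Algorithm**
>
> Start from $x=x^0$ with an empty list of centers.
>
> 1. Replace $x$ by $\hat x$. If $x=0$, return it. Otherwise form $S,g,B,V$.
> 2. If $\dim V>k$, move to the point of Lemma 4 and go to Step 1.
> 3. If $k\ge1$, $\|g\|\le\sigma\rho/4$ and no center is within $\rho/2$ of $x$, record $x$ as a center, move to the point of Lemma 5 and go to Step 1.
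> 4. Let $d$ minimize $g^Td+\frac12d^TBd+\frac L6\|d\|^3$ over $\mathbb R^S$. If $\|d\|\le\eta$, return $x+d$. Otherwise move to $x+\min\{1,\rho/\|d\|\}d$ and go to Step 1.

Step 4 is a truncated step of Nesterov and Polyak [10], and the next lemma adapts their estimates.

**Lemma 6** *The point $y$ produced by Step 4 satisfies $f(y)\le f(x)-\frac L{12}\min\{\|d\|,\rho\}^3$. If $\|d\|\le\rho$, then*
$$\|\nabla_Sf(y)\|\le L\|d\|^2,\qquad\nabla_S^2f(y)\succeq-\tfrac32L\|d\|I.$$

*Proof* A global minimizer of the cubic model satisfies [10]

$$\big(B+\tfrac L2\|d\|I\big)d=-g,\qquad B+\tfrac L2\|d\|I\succeq0.\tag{7}$$

Thus $g^Td\le0$ and $d^TBd=-g^Td-\frac L2\|d\|^3$. Write $y=x+td$ with $0<t\le1$. By (6),
$$f(y)-f(x)\le\Big(t-\frac{t^2}2\Big)g^Td+\Big(\frac{t^3}6-\frac{t^2}4\Big)L\|d\|^3\le-\frac L{12}\|td\|^3.$$
If $\|d\|\le\rho$, then $y=x+d$. In that case $\|\nabla_Sf(y)-g-Bd\|\le\frac L2\|d\|^2$ and $\|\nabla_S^2f(y)-B\|\le L\|d\|$. Combine these with (7). $\square$

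**Theorem 2** *Under Assumptions 2.2 and 3.1, the Second Order Algorithm returns an $\epsilon$ scaled second order stationary point of (2) in $\mathcal L$ with at most $s$ nonzero entries. With $k$ as in (4), the number of evaluations is*
$$O\big(\epsilon^{-\frac32+\frac9{2k+6}}\big)\ \text{ if }k\ge1,\qquad O\big(\log\log(4/\epsilon)\big)\ \text{ if }k=0.$$
*The constants depend only on $p,\lambda,\beta,\gamma,P,R$ and $f(x^0)$.*

*Proof* By Lemmas 3–6, $f$ never increases. Supports never grow, so after the first rounding all iterates lie in a fixed cube $[0,R]^{S_1}$ with $|S_1|\le s$. The origin satisfies Definition 2. So does a point returned in Step 4, by Lemma 6 and the inequalities $RL\eta^2\le\epsilon$ and $\frac32R^2L\eta\le\sqrt\epsilon$. Step 2 moves the iterate at most $4f(x^0)/\delta$ times.

*Case 1: $k\ge1$.* Centers are more than $\rho/2$ apart, so there are at most $\lceil2R\sqrt s/\rho\rceil^s$ of them. Step 3 therefore costs $O(h^{-k})$ evaluations in total.

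If Step 4 is taken with $\|g\|>\sigma\rho/4$, then (6) and (7) give
$$\|d\|\ge\min\{\rho,\ \sigma\rho/(8\beta+2L\rho)\}.$$
By Lemma 6, this happens $O(1)$ times.

Every other execution of Step 4 starts in $\mathbb B_S(c,\rho/2)$ for an earlier center $c$ with support $S$. Let $f_c$ be the minimum of $f$ on this ball. By Lemma 5 and monotonicity, all these starting values lie in $[f_c,f_c+9Lh^3]$. Each nonterminal step lowers $f$ by at least $L\eta^3/12$. So at most $1+108h^3/\eta^3$ such steps belong to $c$.

The total cost is $O(h^{-k}+h^3/\eta^3)$. Both terms are $O(\epsilon^{-3k/(2k+6)})$, which is the stated order.

*Case 2: $k=0$.* Now $B\succ\sigma I$ whenever Step 4 is taken, and (7) gives $\|d\|\le\|g\|/\sigma$. Call such a step short if $\|d\|\le\rho$. At most $12f(x^0)/(L\rho^3)$ executions of Step 4 are not short.

After a short step to $y$, we have $y\in\mathcal L$ and $\nabla_S^2f(y)\succeq B-L\rho I\succ0$. The diagonal entries give $0<\beta-\beta(\tau/y_i)^{2-p}$ for $i\in S$, so $y$ is already rounded. If the next move is again Step 4, with direction $d^+$, Lemma 6 gives
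$$L\|d^+\|/\sigma\le(L\|d\|/\sigma)^2.$$
Since $L\|d\|/\sigma\le1/4$, a run of consecutive short steps has length at most $\lceil\log_2\log_2(\sigma/(L\eta))\rceil$. The number of iterations is therefore at most

$$\Big(1+\frac{4f(x^0)}\delta+\frac{12f(x^0)}{L\rho^3}\Big)\Big(2+\log_2\log_2\frac\sigma{L\eta}\Big),\tag{8}$$

and each uses a bounded number of evaluations. $\square$

**Remark 1** If $H$ is quadratic, convex or not, every $\gamma>0$ is admissible. Choosing $\gamma$ so that $a^p=2P$ gives $k=0$. Thus the $O(\epsilon^{-1}\log\epsilon^{-1})$ bound sought in [1] holds for (2) with quadratic $H$ and bounded $\mathcal L$, in the stronger form (8). The same is true for every $H$ with $a^p>P$.

**Remark 2** All subproblems are eigenvalue problems, cubic models or ball-constrained quadratic programs in at most $s$ variables. For $k\ge1$, the count of centers makes the constant exponential in $s$. Without Step 3, the algorithm stops within $1+4f(x^0)/\delta+12f(x^0)/(L\eta^3)$ iterations. Running both versions side by side attains the smaller of the two costs up to a factor of two.

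## 4 Worst-Case Examples

Fix $p,\lambda,\beta,\gamma,P$. Let $\mathcal C_1$ consist of the instances of (2) with $H\ge0$, $x^0>0$, $f(x^0)\le\lambda P$ and a $\beta$-Lipschitz gradient $\nabla H$. Let $\mathcal C_2\subset\mathcal C_1$ consist of those for which $\nabla^2H$ is $\gamma$-Lipschitz. Theorem 1 applies to $\mathcal C_1$ when $\beta\ge1$, and Theorem 2 applies to $\mathcal C_2$, both with $R=\max\{1,P^{1/p}\}$.

Algorithms may now be randomized, and an evaluation may return all existing derivatives of $H$. We first build a hard smooth function, and then a way to embed it in (2).

**Example 1 (A Hard Smooth Function)** Sharper lower bounds for smooth functions on a cube are proved in [11,13]. We give a separate construction because the embedding needs the sign condition in Lemma 8(ii).

Let $\theta$ be $0$ on $(-\infty,0]$, $1$ on $[1,\infty)$, and $1/(1+e^{1/t-1/(1-t)})$ for $0<t<1$. It is smooth, and $\theta'\ge8\theta(1-\theta)$. Put $\omega(t)=\theta(5t-1)\theta(4-5t)$, and fix $\kappa>0$ with $70\kappa\max\{1,\|\omega'\|_\infty\}\le1/4$. Let $\zeta:\mathbb R\to[-3,3]$ be smooth and nondecreasing, equal to the identity on $[-2,2]$, and locally constant outside $[-3,3]$.

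Given integers $N_j\ge3$ and $m_j\ge1$, we define functions of *level* $j$ recursively. Their variables are $z=(z^1,\dots,z^j)$, where $z^j=(z_0,y^0,y^1)\in\mathbb R\times\mathbb R^{m_j}\times\mathbb R^{m_j}$. Each has an ordered list of parameters, called *keys*. The function of level $0$ is the constant $4$ and has no keys.

For level $j$, write $N=N_j$. Take functions $g_0,\dots,g_{N-1}$ of level $j-1$, each with its own keys, and new keys $\xi_1,\dots,\xi_N\in[-1,1]^{m_j}$. Put $\alpha_0=1$, $\pi_0=0$ and, for $i\ge1$,
$$\varrho_i=\|y^{\,i\bmod2}-\xi_i\|,\qquad\alpha_i=\theta(2-2N\varrho_i),\qquad\pi_i=1/(1+\varrho_i^2).$$
With $t=11N\zeta(z_0)$ and $Y(t)=2+2\int_0^t\theta(11-t'/N)\,dt'$, set

$$\begin{aligned}
\Xi&=\alpha_0+\sum_{i=0}^{N-1}\theta\big(5(t-i)-2\big)(\alpha_{i+1}-\alpha_i),\\
\Lambda_i&=\alpha_i\big(34+g_i+\theta(g_i-3)\pi_{i+1}\big)+\alpha_{i+1}(1+\pi_i),\\
U&=-t+Y(t)\,\Xi+\kappa\sum_{i=0}^{N-1}\omega(t-i)\Lambda_i,\qquad g=U/N.
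\end{aligned}$$

The keys of $g$ are ordered as follows: those of $g_0$, then $\xi_1$, those of $g_1$, then $\xi_2$, and so on up to $\xi_N$. A point *holds* $\xi_i$ if $\varrho_i\le1/N$. The term $\theta(g_i-3)\pi_{i+1}$ points the way to the next key only after $g_i$ has been made large.

**Lemma 7** *A function $g$ of level $j\ge1$ with $T$ keys is smooth, satisfies $|g|\le33$, and has the following properties.*

*(a) For every scalar coordinate with $|z_\iota|\ge1$, $z_\iota\partial_\iota g(z)\le0$.*

*(b) If $z$ does not hold the last key, then $g(z)\le2$.*

*(c) For each $\nu\le T$, some function determined by the first $\nu$ keys agrees with $g$ near every point that holds none of the keys $\nu,\dots,T$.*

*(d) If $\|z\|_\infty\le2$ and $g(z)<4$, then $\|\nabla_{z^l}g(z)\|\ge cN_l^{-2}(N_{l+1}\cdots N_j)^{-1}$ for some $l\le j$. Here $c>0$ depends only on $m_1,\dots,m_j$.*

*Proof* We use induction on $j$. We have $0\le\Lambda_i\le70$, and $\Xi$ is a convex combination of two consecutive $\alpha_i$. For $t\le0$ we have $U=t+2$. For $t\ge0$ we have $-t\le U\le-t+Y(t)+1/4$. Hence $|g|\le33$. If $\alpha_N=0$, then $U\le N+3$ for $t\le N$ and $U=-t$ for $t\ge N$. This proves (b).

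Near any point, $U$ involves at most one key in each of the blocks $y^0,y^1$. For $i\ge1$ it is nondecreasing in $\alpha_i$ and $\pi_i$, and both are nonincreasing in $\varrho_i$. Their contributions to the gradient therefore both point toward $\xi_i$. The gradient in $(z^1,\dots,z^{j-1})$ is a nonnegative multiple of one $\nabla g_i$. Also $\partial_tU=-\operatorname{sign}t$ for $|t|\ge11N$. These facts prove (a).

For (c), suppose key $\nu$ is $\xi_{i+1}$ or belongs to $g_i$. Near the points in question, $\alpha_l=0$ for all $l>i$. In the first case this removes every later key from the formula. In the second case, (b) also gives $\theta(g_i-3)=0$ nearby, and the induction hypothesis applies to $g_i$.

For (d), we may assume $\|\nabla_{z^j}U\|<c'/N$, where $c'>0$ is small in terms of $m_j$, since otherwise $l=j$ works. Then $|\partial_tU|\le1/4$. On $\|z\|_\infty\le2$ we have, for $i\ge1$,
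$$\|\nabla\alpha_i\|\ge16N\alpha_i(1-\alpha_i),\qquad\|\nabla\pi_i\|\ge2\varrho_i/(1+9m_j)^2.$$
Since these contributions cannot cancel,

$$\frac{\partial U}{\partial\alpha_i}\ge\kappa\ \Rightarrow\ \alpha_i(1-\alpha_i)\le\frac{c'}{16\kappa N^2},\qquad\frac{\partial U}{\partial\pi_i}\ge\frac\kappa2\ \Rightarrow\ \alpha_i=1.\tag{9}$$

Both conclusions hold trivially for $i=0$.

*Case 1: $t$ lies in none of the intervals $[i+\frac25,i+\frac35]$, $0\le i<N$.* Locally $\Xi=\alpha_i$ for a single $i$, and $\partial_tU$ is within $1/4$ of $-1+Y'\alpha_i$. Thus $\frac12\le Y'\alpha_i\le\frac32$, and so $\alpha_i\ge1/4$. If $i\ge1$, then $\partial U/\partial\alpha_i\ge2$. Hence (9) gives $\alpha_i>3/4$ for every possible $i$. It follows that $0<Y'<2$, so $10N<t<11N$. Then $U\ge-11N+\frac34\cdot20N=4N$, contradicting $g<4$.

*Case 2: $t\in[i+\frac25,i+\frac35]$ with $0\le i<N$.* Here $\omega(t-i)=1$, $\omega'(t-i)=0$, and
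$$\partial_tU=-1+2\Xi+5(2t+2)\,\theta'\big(5(t-i)-2\big)(\alpha_{i+1}-\alpha_i).$$
By (9), each of $\alpha_i,\alpha_{i+1}$ is within $c'/(8\kappa N^2)$ of $0$ or $1$. They cannot be near the same endpoint, because then $|\partial_tU|\ge1/2$.

If $\alpha_{i+1}>1/2$, the second implication in (9) gives $\alpha_i=1$, which has just been excluded. So $\alpha_i>1/2>\alpha_{i+1}$. The same implication, applied to $\pi_{i+1}$, now forces $\theta(g_i-3)<1$, that is, $g_i<4$. For $j=1$ this is impossible. For $j>1$, the gradient of $g$ in the lower variables is $\nabla g_i$ times a factor of at least $\kappa/(2N)$. The induction hypothesis gives (d). $\square$

**Lemma 8** *Let $q\in\{1,2\}$ and $E=2^{l+5}-8$, where $l\ge0$ is an integer. There are $d\le224E$ and, for each integer $M\ge3$, a random function $G$ on $\mathbb R^d$ with the following properties. All constants depend only on $E$.*

*(i) On $[-3,3]^d$, the derivatives of $G$ of orders $0,\dots,q$ have norms and Lipschitz constants $O(1/M)$.*

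*(ii) If $|u_\iota|\ge1$, then $u_\iota\partial_\iota G(u)\ge0$. Also $\min_{[-1,1]^d}G\le-10M^{-9}$.*

*(iii) For any algorithm, with probability $1-O(M^{-16})$, its first $M^{E-8}$ evaluation points all satisfy $G\ge-2M^{-9}$ and $\|\nabla G\|\ge cM^{-qE/(q+1)-4}$, where $c>0$.*

*Proof* Let $n_1,\dots,n_J$ list each of $1,2,4,\dots,2^l$ eight times in increasing order, followed by the same list reversed. Put $E_j=E-n_1-\dots-n_j$. Eight copies of every smaller power of two occur both before and after each $n_j$. Hence

$$E_J=8,\qquad8n_j\le E_j,\qquad8n_j\le E-E_j+8,\qquad\sum_j1/n_j\le32.\tag{10}$$

Set
$$N_j=M^{n_j},\quad m_j=\lceil2E/n_j\rceil,\quad w_j=M^{-E_j},\quad r_j=N_jw_j^{1/(q+1)}.$$
Then $w_j=N_jw_{j-1}$, $r_j\le1$ and $d=\sum_j(2m_j+1)\le224E$. Let $g$ have level $J$, with independent uniformly distributed keys. Their number satisfies $M^{E-8}\le T\le2^JM^{E-8}$. With $z^j=u^j/r_j$, define
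$$G(u)=\frac1M\Big[-w_Jg(z)+\sum_{j,\iota}\big(|u^j_\iota|-r_j\big)_+^{q+1}\Big].$$

For (i), we show by induction that a level $j$ function has $u$-derivatives of order $e\le q+1$ of size $O(w_j^{-e/(q+1)})$. The functions $t/N$, $Y/N$, $\Xi$, $\omega(t-i)$, $\alpha_i$ and $\pi_i$ have $e$th derivatives $O(N_j^e)$ in $z^j$, which gives the required size in $u$. The terms $\omega\Lambda_i$ have $e$th derivatives
$$O\big(w_{j-1}^{-e/(q+1)}\big)=O\big(N_jw_j^{-e/(q+1)}\big).$$
They have disjoint supports and are divided by $N_j$. This completes the induction, and multiplying by $w_J/M$ gives (i).

By Lemma 7(a), the partial derivatives of the two terms of $G$ never have opposite signs, and the sign condition in (ii) holds. At $t=10N_J$ and $\varrho_{N_J}=0$ we have $g\ge10$. Such a point exists with $\|z\|_\infty\le1$, which proves the rest of (ii).

Suppose $z$ does not hold the last key. Then $g\le2$, so $G\ge-2M^{-9}$. If $\|z\|_\infty>2$, the second term of $G$ gives $M\|\nabla G\|\ge r_j^q\ge M^{-qE/(q+1)}$ for some $j$. Otherwise Lemma 7(d) and (10) give, for some $j$,
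$$M\|\nabla G\|\ge\frac{cw_j}{N_j^2r_j}=cM^{-qE_j/(q+1)-3n_j}\ge cM^{-qE/(q+1)-3}.$$

Finally, fix the random seed of the algorithm, and answer its $\nu$th request using the function from Lemma 7(c) in place of $g$. In this modified run, the $\nu$th point depends only on the first $\nu-1$ keys. It holds a given key of index at least $\nu$ with probability at most $\max_jN_j^{-m_j}\le M^{-2E}$. With probability at least $1-T^2M^{-2E}$, none of these events occurs. In that event the modified run is the true run, and none of its first $T$ points holds the last key. This proves (iii). $\square$

**Example 2 (One Flat Direction)** We next create a segment of global minimizers at an objective cost of order $\max\{\tau,a\}^p$. This is the converse of the count in Lemma 4. Take $\lambda=1$.

**Lemma 9** *For all $\beta,\gamma>0$ there are $m$, a smooth function $H_0(z,y)$ on $\mathbb R\times\mathbb R^m$, and an affine coordinate $v=v(z)$ with the following properties. On the nonnegative orthant, write $f_0=H_0+z^p+\sum_\nu y_\nu^p$ and $\Phi(v)=\min_{y\ge0}f_0$.*

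*(i) $\inf H_0>0$, $\|\nabla^2H_0\|\le\beta/2$, and $\nabla^2H_0$ is $\gamma/2$-Lipschitz.*

*(ii) $\Phi$ attains its minimum exactly on $|v|\le1/8$, and is smooth and convex on $|v|\le1/4$. Moreover $\min f_0\le C\max\{\tau,a\}^p$, where $C$ depends only on $p$.*

*(iii) For $|v|\le1/4$ we have $z>0$. The minimizer $y(v)$ is unique, positive and continuous in $v$, and $\nabla^2_{yy}f_0\succ0$ there.*

*Proof* For $K>0$, let $\mathcal E(t)=\min_{y\ge0}\{K(y-t)^2+y^p\}$. Then $\mathcal E(t)\ge K(-t)_+^2$ for all $t$, and $\mathcal E(t)\le t^p$ for $t\ge0$. If $t>0$ and $Kt^{2-p}$ is large in terms of $p$, the minimizer is unique, positive, nondegenerate and smooth in $t$, and

$$\tfrac12\le\mathcal E^{(i)}(t)\big/(t^p)^{(i)}\le2\qquad(1\le i\le4).\tag{11}$$

Indeed, scaling reduces this to $t$ near $1$ and large $K$. Minimizers then satisfy $K(y-t)^2\le t^p$ and $y+py^{p-1}/(2K)=t$. By the implicit function theorem, $y$ is a smooth function of $(t,1/K)$, equal to $t$ at $1/K=0$. Since $\mathcal E'(t)=py^{p-1}$, the claims follow.

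Take parameters $0<\mu\le\ell$ with $K\mu^{2-p}\ge C_0$, where $C_0\ge1$ is large in terms of $p$. The other constants below depend only on $p$ and remain valid when $C_0$ increases. Define
$$A=(\ell^4\mu^{-p})^{1/(4-p)},\quad v=(z-A)/\ell,\quad I=\lfloor\log_2(A/\ell)\rfloor,\quad\mu_j=4^j\mu.$$
Then $A\ge\ell$ and $A^{p-4}\ell^4=\mu^p$. Since $\mu A/\ell^2=(\mu/A)^{1-p/2}\le1$,

$$2^I\mu/\ell\le1,\qquad\mu_I\le A.\tag{12}$$

For $v\ge-A/\ell$ and $0\le j\le I$, put
$$\phi(v)=(A+\ell v)^p+\mathcal E(A-\vartheta\ell v),\qquad\phi_j(v)=\mathcal E\big(\mu_j(1+2^{-j}v)\big)+\mathcal E\big(\mu_j(1-2^{-j}v)\big).$$
By (11), we can choose $\vartheta\in[2^{-1/3},2^{1/3}]$ so that $\phi'''(0)=0$. A tilde will denote subtraction of the quadratic Taylor polynomial at $0$. Let $Q$ be the sum of these polynomials, and put $\Psi=\tilde\phi+\sum_j\tilde\phi_j$.

For $|v|\le A/(2\ell)$, (11) gives $|\phi''''|\le C\mu^p$, and so $\tilde\phi\ge-C\mu^pv^4$. The Taylor polynomial of $\phi$ is everywhere at most
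$$2A^p+CA^{p-1}\ell|v|-C^{-1}A^{p-2}\ell^2v^2\le C'A^p.$$
Since $\phi\ge0$ and $A^p=\mu^p(A/\ell)^4$, we obtain

$$\tilde\phi(v)\ge-C_1\mu^p\min\{|v|,A/\ell\}^4.\tag{13}$$

For $|v|\le2^{j-1}$ and $i\le3$ we have $|\phi_j^{(i)}|\le C\mu_j^p2^{-ij}$. The Taylor polynomial of $\phi_j$ is even and concave, so it is at most $2\mu_j^p$. Use the first fact for $|v|\le2^{j-1}$ and the second for larger $|v|$. This gives

$$\tilde\phi_j(v)\ge K\mu_j^2\big(2^{-j}|v|-1\big)_+^2-C\mu^p4^{-(1-p)j}v^2.\tag{14}$$

If $|v|\ge2$, take the largest $j\le I$ with $2^{j+1}\le|v|$. Then $2^j\ge\frac14\min\{|v|,A/\ell\}$. For $C_0\ge256C_1$, the first term of (14) offsets the right side of (13). If $|v|\le2$, (13) gives $\tilde\phi\ge-4C_1\mu^pv^2$. Summing over $j$, we conclude that

$$\Psi(v)\ge-C_2\mu^pv^2\quad(v\ge-A/\ell),\qquad|\Psi^{(i)}(v)|\le C\mu^p\quad(|v|\le\tfrac12,\ i\le3).\tag{15}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Fix a smooth, even, convex $W\ge0$ that vanishes exactly on $[-\frac18,\frac18]$ and has $W''=1$ for $|v|\ge\frac14$. Let $l_\nu(v)$ be the $m=2I+3$ affine arguments of $\mathcal E$ in $\phi$ and the $\phi_j$. Define
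$$H_0=K\sum_\nu\big(y_\nu-l_\nu(v)\big)^2-Q(v)-\chi(v)\Psi(v)+C_3\mu^pW(v)+C_4A^p.$$
Then
$$\Phi=(1-\chi)\Psi+C_3\mu^pW+C_4A^p.$$
For large $C_3$, (15) shows that $\Phi$ has the shape stated in (ii), with minimum $C_4A^p$. By (12) and the bounds on the Taylor polynomials, $Q\le CA^p$. So a large $C_4$ gives $\inf H_0>0$. Property (iii) holds because $l_\nu(v)\ge\mu/3$ for $|v|\le1/2$.

By (12), the slopes of the $l_\nu$ with respect to $z$ have a bounded sum of squares. The other terms of $H_0$ have second $z$-derivative at most $C(A^{p-2}+\mu^p\ell^{-2})\le C'K$ in absolute value. Thus $\|\nabla^2H_0\|\le C_5K$, and by (15) the Hessian is $C_5\mu^p\ell^{-3}$-Lipschitz. Now choose
$$K=\frac\beta{2C_5},\qquad\mu=(C_0/K)^{1/(2-p)},\qquad\ell=\max\big\{\mu,\ (2C_5\mu^p/\gamma)^{1/3}\big\}.$$
This gives (i). With $C_0$ now fixed, $\mu/\tau$ depends only on $p$. Either $A=\mu$, or $A^{4-p}=(2C_5/\gamma)^{4/3}\mu^{p/3}$. In both cases $A/\max\{\tau,a\}$ is bounded in terms of $p$, which completes (ii). $\square$

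**Theorem 3** *Put $k_1=s$ and $k_2=k$, as in (4). There is $C_p$, depending only on $p$, with the following property. Let $q\in\{1,2\}$, let $k_q\ge C_p$, and let $\epsilon$ be sufficiently small in terms of $p,\lambda,\beta,\gamma,P$. Consider any randomized algorithm that uses at most*
$$\epsilon^{-\frac{q+1}q+\frac{C_p}{k_q}}$$
*evaluations. Then on some instance in $\mathcal C_q$, with probability at least $1/2$, its output is neither an $\epsilon$ scaled first order stationary point in $\mathcal L$ nor a point with $f\le\min_\Omega f+\epsilon$. The dimension of the instance does not depend on $\epsilon$.*

*Proof* Dividing $f$ by $\lambda$ preserves $\tau$ and $a$ and rescales $\epsilon$ by a constant. So we may take $\lambda=1$. If $q=1$, choose $\gamma$ so large that $a\le\tau$. Lemma 9 then gives $\min f_0\le CP/k_q$ for both values of $q$.

Take the largest $E=2^{l+5}-8$ with $224E\min f_0\le P/2$. It exists if $C_p$ is large, and $E\ge k_q/C'$ with $C'$ depending only on $p$. Apply Lemma 8 with
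$$M=\big\lfloor\epsilon^{-1/(qE/(q+1)+5)}\big\rfloor.$$
Fix a smooth $\chi_1:\mathbb R^d\to[0,1]$ that equals $1$ on $[-2,2]^d$ and is supported in $(-3,3)^d$. For $x=(z_i,y_i)_{i=1}^d$, define
$$H(x)=\sum_{i=1}^dH_0(z_i,y_i)+\chi_1(u)G(u),\qquad u_i=8v_i,\quad v_i=v(z_i).$$
Let each block of $x^0$ be the minimizer of $f_0$ with $v=0$. The sum has a block diagonal Hessian, so it inherits the bounds of Lemma 9(i). By Lemma 8(i), the instance belongs to $\mathcal C_q$ for large $M$.

Every $x\in\mathcal L$ satisfies $\sum_if_0(z_i,y_i)\le d\min f_0+O(1/M)$. Since $f_0$ is continuous and coercive, each block is within $o(1)$ of a minimizer of $f_0$, uniformly in the keys. In particular, for large $M$ we have $|u_i|<2$, and all entries of $x$ are bounded away from zero.

Suppose such an $x$ is $\epsilon$ scaled first order stationary. Then $\|\nabla f(x)\|=O(\epsilon)$, and Lemma 9(iii) gives $\|y_i-y(v_i)\|=O(\epsilon)$. Differentiating $f$ with respect to $v_i$ yields
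$$\Phi'(v_i)+8\,\partial_iG(u)=O(\epsilon).$$
The first term vanishes for $|u_i|\le1$ and has the sign of $u_i$ otherwise. By Lemma 8(ii), the two terms cannot cancel. Hence
$$\|\nabla G(u)\|=O(\epsilon)=O\big(M^{-qE/(q+1)-5}\big).$$

One evaluation of $H$ can be simulated by one evaluation of $G$, and we count the output as one more. If fewer than $M^{E-8}$ evaluations are made, Lemma 8(iii) excludes the last estimate at the output, with probability $1-o(1)$. On the same event, Lemma 8(ii) and (iii) give $f(x)-\min_\Omega f\ge8M^{-9}>\epsilon$. Averaging over the keys produces a fixed instance with failure probability at least $1/2$.

Finally,
$$\frac{E-8}{qE/(q+1)+5}\ge\frac{q+1}q\cdot\frac{E-8}{E+10}>\frac{q+1}q-\frac{36}E.$$
So the stated budget is less than $M^{E-8}$ when $C_p\ge36C'$ and $\epsilon$ is small. $\square$

Every point satisfying Definition 2 satisfies Definition 1, so the case $q=2$ also bounds the cost of second order points.

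**Remark 3** Keep $\lambda=1$ and subtract $d\min f_0-1/2$ from $H$ in this construction. For small $\epsilon$ we then have $f\ge0$ and $f(x^0)\le1$, and $R$ can be chosen independently of $d$. Since $E$ is arbitrary, the exponents $2$ and $3/2$ cannot be lowered in a bound that depends only on $p,\lambda,\beta,\gamma,R$ and $f(x^0)$. For outputs in $\mathcal L$, this answers the sharpness question of [1] at the level of exponents. It also shows that Theorems 1 and 2 need a further quantity such as $P$.

## 5 Final Remarks

Under the assumptions of [1], a nonzero penalty lowers both complexity exponents by amounts determined by $s$ and $k$. On the classes $\mathcal C_1$ (with $\beta\ge1$) and $\mathcal C_2$, and for large $s$ and $k$, these reductions are optimal up to a factor depending on $p$. In particular, an $O(\epsilon^{-1}\log\epsilon^{-1})$ evaluation bound is impossible for general $H$, while a doubly logarithmic bound holds for (2) when $k=0$.

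Three questions are not settled here. We have not found the exact optimal exponents as functions of the data. We do not know whether the exponential constant in Theorem 2 is necessary. Finally, Remark 1 does not cover quadratic $H$ with finite upper bounds or a general $\varphi$.

## References

1. W. Bian, X. Chen and Y. Ye, Complexity analysis of interior point algorithms for non-Lipschitz and nonconvex minimization, Math. Program., 149, 301–327 (2015).
2. S. Bubeck and D. Mikulincer, How to trap a gradient flow, arXiv:2001.02968.
3. Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, Math. Program., 184, 71–120 (2020).
4. X. Chen and Ph.L. Toint, High-order evaluation complexity for convexly-constrained optimization with non-Lipschitzian group sparsity terms, arXiv:1902.10767.
5. X. Chen, Ph.L. Toint and H. Wang, Partially separable convexly-constrained optimization with non-Lipschitzian singularities and its complexity, arXiv:1704.06919.
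6. X. Chen, F. Xu and Y. Ye, Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization, SIAM J. Sci. Comput., 32, 2832–2852 (2010).
7. D. Ge, X. Jiang and Y. Ye, A note on the complexity of $L_p$ minimization, Math. Program., 129, 285–299 (2011).
8. G. Haeser, H. Liu and Y. Ye, Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary, Math. Program., 178, 263–299 (2019).
9. Y. Hu, C. Li, K. Meng and X. Yang, Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems, J. Global Optim., 79 (2021); arXiv:1708.07010.
10. Yu. Nesterov and B.T. Polyak, Cubic regularization of Newton method and its global performance, Math. Program., 108, 177–205 (2006).
11. W. Ou, A. Paudice and X. Wang, Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization, arXiv:2612.42959.
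12. Y. Sun and C. Bao, Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle, arXiv:2612.44190.
13. Y. Sun and C. Bao, Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle, arXiv:2612.46252.
14. S.A. Vavasis, Black-box complexity of local minimization, SIAM J. Optim., 3, 60–80 (1993).
15. Y. Wu, S. Pan and X. Yang, A regularized Newton method for $\ell_q$-norm composite optimization problems, arXiv:2203.02957.
16. Z. Xia, M. Tao and G. Yin, KL-guided support selection and subspace cubic Newton methods for sparse optimization, arXiv:2611.22940.
17. Y. Ye, On the complexity of approximating a KKT point of quadratic programming, Math. Program., 80, 195–211 (1998).
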